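# The Price of Anarchy of Cargo Booking on Simple Routes as a Function of the Capacity/Demand Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sea cargo model of Caliskan Demirag and Swann, headquarters gives each sales agent one aggregate capacity limit per route, and the agents choose the cargo. Even the best limits can earn an arbitrarily small share of the centralized revenue, but experiments suggest that the loss fades as capacity approaches demand. We determine the worst-case rate at which it fades.

Suppose that every ship can carry a fraction $\rho<1$ of the demand eligible for each of its legs, that no route visits a port twice, and that agents maximize their own revenue. Over all such networks, the worst ratio of centralized to optimal decentralized revenue is $1+\Theta(1/\lambda)$, where $\lambda=\ln\frac1{1-\rho}$. We find the leading constant at both ends: the ratio lies between $4/\rho-4$ and $4/\rho$, and it equals $1+(1+o(1))/\lambda$ as $\rho\to1$. No positive per-container commission that is strictly increasing in price and fixed independently of demand improves the order $1/\lambda$. If a route may visit a port twice, the worst ratio is at least 2 for every $\rho<1$.

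## 1 Introduction

### 1.1 Motivation

A firm that delegates sales to local offices can often limit how much each office sells, but not what it sells. Caliskan Demirag and Swann [3] model this arrangement for liner shipping. The agent at each port receives a limit on outgoing containers for each route and fills it with the cargo that pays the best commission. Headquarters must choose the limits so that the resulting bookings fit on the ships.

They report two contrasting findings. In theory, decentralized revenue can be a vanishing fraction of centralized revenue. In experiments, the loss is moderate and shrinks as the *capacity/demand ratio* $\rho$ grows, where $\rho$ compares a ship's capacity with the demand for its busiest leg. Their bad examples have $\rho\to0$, while their experiments use $\rho=0.3$, $0.5$ and $0.8$.

This leaves two questions. Does a fixed ratio give a guarantee that is independent of network size? If so, how quickly does the guarantee improve with capacity?

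We answer both for networks of simple routes under the total revenue incentive. Headquarters can always earn a fraction $\rho/4$ of the centralized revenue, and the constant $1/4$ is best possible. As $\rho\to1$, one might expect the loss to be proportional to the shortage $1-\rho$. The worst-case fraction lost is instead
$$\frac{1+o(1)}{\ln\bigl(1/(1-\rho)\bigr)}.$$
Asymptotically, the shortage must be squared to halve the loss. A shortage of 1% can still cost more than 19% of the centralized revenue. We also show that no commission schedule that is strictly increasing in price and chosen independently of demand improves the order of this loss.

### 1.2 Literature Review

The related work concerns decentralized booking, the price of anarchy, and randomized rounding.

The closest results are Theorems 1 and 2 of [3], which show that the loss is unbounded under the total revenue and revenue per leg incentives. We know of no earlier bound for this model in terms of $\rho$, and no earlier lower bound that applies to a general class of incentives.

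The worst-case comparison of decentralized and centralized outcomes goes back to Koutsoupias and Papadimitriou [7]. Colini-Baldeschi et al. [6] study how it depends on the traffic level in nonatomic routing games. Their loss comes from congestion costs at equilibrium. Ours comes from hard capacities that are controlled through aggregate limits.

Our upper bounds use sampling followed by alteration. Calinescu et al. [2] and Chakrabarti et al. [4] apply this method to requests on a line, and we borrow their idea of testing a request only on its first edge. General treatments appear in [1] and [5], and Ma et al. [8] connect such schemes to rationing. We also use the classical method of coloring circular arcs by cutting the circle [10].

Rounding schemes for packing may discard any individual request. Headquarters cannot do so: removing one container also removes everything that the agent ranks below it. This restriction causes the logarithmic rate.

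Section 2 defines the model, Section 3 gives the allocation procedures and results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Models

A *route* $r$ is a cyclic sequence of port visits, served by a ship of positive integer capacity $C_r$. Consecutive visits form a *leg*. A route is *simple* if it visits no port twice.

An origin-destination (O-D) pair $k$ has a price $p_k>0$, an integer demand $d_k$, and a set of eligible routes. On each eligible route it uses a fixed path of consecutive legs, which starts at a visit to its origin and is shorter than a full turn. There is no transshipment. A *booking* ships an integer number $y_k^r\ge0$ of containers of pair $k$ on each eligible route $r$, with $\sum_r y_k^r\le d_k$. It is *feasible* if no leg carries more than the ship's capacity. We assume that some demand can be shipped.

The three problems of [3] are as follows.

- **Central Problem (CP).** Find a feasible booking of maximum revenue $F_{CP}$.
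- **Agent Problem (AP).** Given integer limits $a_i^r\ge0$, agent $i$ books pairs that originate at port $i$, with at most $a_i^r$ containers on route $r$, so as to maximize commission. Unless stated otherwise, commission is proportional to revenue. This is the *total revenue incentive*.
- **Capacity Allocation Problem (CAP).** Choose limits for which the agents' optimal bookings are jointly feasible and have maximum revenue $F_{CAP}$.

Our guarantees hold however the agents break ties. Our examples hold even if ties favor headquarters.

Let $f_i^r(l)$ be the total demand of the pairs from port $i$ whose path on route $r$ contains leg $l$. A pair that is eligible for several routes is counted in full on each of them. For $0<\rho<1$, a *$\rho$-instance* is one in which
$$C_r\ \ge\ \rho\sum_i f_i^r(l)\qquad\text{for every route } r \text{ and every leg } l \text{ of } r.$$

Let $\pi_\nu(\rho)$ be the supremum of $F_{CP}/F_{CAP}$ over all $\rho$-instances in which no route visits a port more than $\nu$ times. The numbers of ports and routes are unrestricted. Following [3], we call this ratio the *price of anarchy*. We write
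$$\pi(\rho)=\pi_1(\rho),\qquad \lambda=\ln\frac1{1-\rho},\qquad H_t=1+\frac12+\dots+\frac1t .$$
We omit the index $r$ when the route is fixed.

## 3 Solution Approaches

### 3.1 Safe Capacity Limits

Changing an agent's limit on one route can change its bookings on other routes. We avoid this difficulty by using limits that are feasible whatever the agents do. Call the limits on a route *safe* if every leg $l$ satisfies
$$\sum_i\min\{a_i,f_i(l)\}\le C. \tag{1}$$
Agent $i$ can place at most $\min\{a_i,f_i(l)\}$ containers on leg $l$, so safe limits never overload the ship.

**Lemma 1.** *The limits on a route are safe if (1) holds on every leg that leaves a port with a positive limit.*

The next lemma lets us treat each route separately.

**Lemma 2.** *Suppose that no feasible booking ships more than $u_i^r$ containers from port $i$ on route $r$. Suppose also that every route has random safe limits with $0\le a_i^r\le u_i^r$ and $E[a_i^r]\ge\gamma u_i^r$ for all its ports $i$. Then, under the total revenue incentive, the expected revenue is at least $\gamma F_{CP}$. In particular, $F_{CAP}\ge\gamma F_{CP}$.*

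The two procedures below construct such limits. Neither uses prices.

### 3.2 Tight Capacity

Apply the following steps to each route.

1. Select each agent independently with probability $\rho/(2\nu)$.
2. For each agent $i$, let $Y_i$ be the sum of $f_j(l)$ over all selected agents $j\ne i$ and all legs $l$ that leave port $i$.
3. Give a selected agent the limit $\max\{C-Y_i,0\}$, and give every other agent zero.

**Theorem 1.** *Under the total revenue incentive, for every $0<\rho<1$ and every integer $\nu\ge1$,*
$$\max\Bigl\{\nu,\ \frac4\rho-4\Bigr\}\ \le\ \pi_\nu(\rho)\ \le\ \frac{4\nu^2}{\rho}.$$
*In particular, on networks of simple routes, $4/\rho-4\le\pi(\rho)\le4/\rho$.*

The example for $4/\rho-4$ is one simple route on which all prices are nearly equal. Each agent must book a few long shipments before reaching its main cargo, and every two agents that do so obstruct each other by the same amount.

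Theorem 1 also shows that, with revisits, the price of anarchy does not tend to 1 as $\rho\to1$. We therefore turn to simple routes.

### 3.3 Ample Capacity

A small example shows why a slight shortage can be expensive. Take ports $0,\dots,q+1$ and capacity $2^q-1$, where $q\ge2$. Each agent $i<q$ has $2^{q-i-1}$ containers for the next port at price $2^{i-q}$, and equally many for port $q+1$ at a slightly higher price. Agent $q$ has one container for port $q+1$ at price 1.

Every used leg has demand $2^q$, and every agent's cargo is worth about 1. The central planner rejects one long container of agent 0 and loses about $2^{-q}$. Under aggregate limits, relieving the last leg requires some agent to reject more than half of its cargo. The relative loss is therefore of order at least $1/q$, although the relative shortage is only $2^{-q}$.

Our main result shows that this is the worst possible order and identifies the constant.

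**Theorem 2.** *Consider networks of simple routes under the total revenue incentive.*

*(a) For every $0<\rho<1$, with $M=\lceil 1/(1-\rho)\rceil$,*
$$\pi(\rho)\ \ge\ \frac{H_{M-1}}{H_M-1}.$$

*(b) As $\rho\to1$,*
$$\pi(\rho)=1+\frac1\lambda+O\Bigl(\frac{\ln\lambda}{\lambda^2}\Bigr).$$

At $\rho=0.8$, the example for part (a) has 17 ports and holds the decentralized system below 62% of the centralized revenue. At $\rho=0.99$, a much larger example holds it below 81%.

The matching upper bound uses the following procedure, which is specified fully in the Appendix.

1. Divide each agent's cargo into bundles whose size is the largest shortage on the route.
2. Label the bundles so that those sharing a leg have different labels, with an agent's shorter bundles receiving its smaller labels.
3. Draw a label $j$ with probability proportional to $1/(j+1)$ on a suitable range. Lower each limit enough to remove the bundle with that label.
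4. Close each agent independently with small probability. This relieves the legs on which bundling ignored much of the demand.
5. Give a zero limit to any agent whose departure leg still violates (1).

**Proposition 1.** *Let $K\ge2$ be an integer such that $\Lambda=\ln\frac{\rho}{(1-\rho)K^5}\ge1$. Under the total revenue incentive, every $\rho$-instance with simple routes satisfies*
$$F_{CAP}\ \ge\ \Bigl(1-\frac1\Lambda-\frac5K\Bigr)F_{CP}.$$

### 3.4 Further Analysis of CAP

#### 3.4.1 Alternative Agent Incentives

The experiments in [3] show that changing the incentive can help. We now bound how much it can help in the worst case.

A *commission schedule* on a simple route pays $\varphi(i,j,p)>0$ for each container from port $i$ to port $j$ with price $p$, where $\varphi$ is strictly increasing in $p$. The schedule may depend on the route, the ship's capacity and $\rho$. It may not depend on demands or on the prices of other pairs. Total revenue, revenue per leg and revenue per container-mile are all examples.

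**Theorem 3.** *For every $0<\rho<1$ there are a simple route and a ship capacity with the following property. For every commission schedule, some $\rho$-instance on that route has*
$$\frac{F_{CP}}{F_{CAP}}\ \ge\ 1+\frac1{10\lambda},$$
*where the agents in CAP follow the schedule.*

**Corollary 1.** *There is an absolute constant $c$ such that, for all $0<\rho<1$,*
$$1+\frac1{10\lambda}\ \le\ \pi(\rho)\ \le\ 1+\frac c\lambda.$$

Thus, on simple routes, the total revenue incentive minimizes the worst-case value of $F_{CP}/F_{CAP}-1$ among commission schedules, up to a constant factor that does not depend on $\rho$. The alternative proposed in [3] has no comparable guarantee.

**Remark 1.** *Under the revenue per leg incentive, $F_{CP}/F_{CAP}$ is unbounded for every fixed $\rho<1$, even on one simple route.*

#### 3.4.2 The MR and POD Heuristics

The Marginal Revenue (MR) heuristic of [3] repeatedly makes the most profitable feasible increase of a limit. The Priority O-D (POD) heuristic takes the pairs in order of decreasing price. For each pair, it raises the origin's limit by the demand or the available space, whichever is smaller, and keeps the increase if the agent's response is feasible. Neither heuristic inherits the guarantees above.

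**Remark 2.** *Under the total revenue incentive and for every fixed $\rho<1$, MR with step size 1 and POD can earn an arbitrarily small fraction of $F_{CAP}$, even on one simple route.*

## 4 Conclusions

On networks of simple routes with revenue-maximizing agents, the capacity/demand ratio alone bounds the cost of decentralized booking. The price of anarchy is asymptotic to $4/\rho$ when capacity is scarce. Its excess over 1 is asymptotic to $1/\ln\frac1{1-\rho}$ when capacity is nearly sufficient. Extra capacity therefore removes the worst-case loss very slowly, and no commission schedule of the kind defined above changes the order.

The results have several limitations. At intermediate ratios we determine $\pi(\rho)-1$ only up to a constant factor, and Proposition 1 is numerically useful only when $\rho$ is very close to 1. The examples for the sharp constant in Theorem 2 and for Theorem 3 have very many ports, although the example opening Section 3.3 gives the logarithmic order with $O(\lambda)$ ports. Theorem 3 does not cover commissions tuned to demand. With revisits, the dependence on $\nu$ remains open between linear and quadratic.

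## 5 Appendix

### 5.1 Proofs of the Lemmas

**Proof. (Lemma 1)** The claim is trivial if all limits are zero. Otherwise, suppose that leg $l$ leaves a port $j$ with $a_j=0$, and let $l'$ be the preceding leg. A path from a port $i\ne j$ that contains $l$ also contains $l'$, so $f_i(l)\le f_i(l')$. Hence the left side of (1) is no larger at $l$ than at $l'$. Moving backward repeatedly, we reach a leg that leaves a port with a positive limit, where (1) holds. ∎

**Proof. (Lemma 2)** Fix an optimal CP booking. Suppose it ships $x_i^r\le u_i^r$ containers from port $i$ on route $r$, with total value $V_i^r$.

Given the limits, agent $i$ could keep the $\min\{a_i^r,x_i^r\}$ most valuable of these containers on every route $r$. This choice respects both the demands and the limits. When $x_i^r>0$, its value on route $r$ is at least
$$V_i^r\,\frac{\min\{a_i^r,x_i^r\}}{x_i^r}\ \ge\ V_i^r\,\frac{a_i^r}{u_i^r}.$$
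The agent maximizes revenue, so its expected revenue is at least $\gamma\sum_rV_i^r$. The agents' actual bookings are jointly feasible because the limits are safe. Summing over the agents proves the claim. ∎

### 5.2 Proof of Theorem 1

**Upper bound.** Fix a route and use the procedure of Section 3.2. If $a_i>0$ and leg $l$ leaves port $i$, then the left side of (1) is at most $a_i+Y_i=C$. By Lemma 1, the limits are safe.

Put $\theta=\rho/(2\nu)$. At most $\nu$ legs leave port $i$, and each has demand at most $C/\rho$. Thus $E[Y_i]\le\theta\nu C/\rho=C/2$. Since $Y_i$ is independent of whether $i$ is selected,
$$E[a_i]\ \ge\ \theta\,(C-E[Y_i])\ \ge\ \frac{\rho C}{4\nu}.$$
Lemma 2 applies with $u_i=\nu C$ and $\gamma=\rho/(4\nu^2)$.

**Lower bound $4/\rho-4$.** Take a simple route with $n\ge3$ ports and capacity
$$C=\lceil\kappa n^2\rceil,\qquad \kappa=\frac{\rho}{2(1-\rho)}.$$
Each agent has $C$ containers for the next port. It also has one *long* container traveling $h$ legs for each $h=2,\dots,n-1$. A container traveling $h\ge1$ legs has price $1+h/n^2$.

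Each leg has demand $C+\sum_{h=2}^{n-1}h\le C+n^2/2\le C/\rho$, so this is a $\rho$-instance. Accepting all one-leg cargo gives $F_{CP}\ge nC$.

Consider any feasible decentralized outcome. Call an agent *large* if it books more than $n-2$ containers. A large agent books all its long containers, because they have the highest prices.

Suppose that $i$ and $j$ are large and that $j$ lies $t$ legs after $i$. Then $i$ puts $n-1-t$ containers on the leg leaving $j$, and $j$ puts $t-1$ containers on the leg leaving $i$. These numbers add up to $n-2$ for every $t$.

Let there be $m$ large agents. Adding the capacity constraints on their departure legs shows that together they book at most
$$mC-(n-2)\frac{m(m-1)}2\ \le\ \frac{(C+n)^2}{2(n-2)}$$
containers. The inequality follows by maximizing over real $m$. The remaining agents book at most $n^2$ containers in total, and every price is at most $1+1/n$. Therefore
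$$\frac{F_{CP}}{F_{CAP}}\ \ge\ \frac{nC}{(1+1/n)\left(\frac{(C+n)^2}{2(n-2)}+n^2\right)}\ \longrightarrow\ \frac2\kappa=\frac4\rho-4\qquad(n\to\infty).$$

**Lower bound $\nu$.** Take the route $0,1,0,2,\dots,0,\nu$ with $C=\lceil\rho/(1-\rho)\rceil$. Agent 0 has $C+1$ containers for port 1 at price $1+\eta$, where $\eta>0$. It has $C$ containers at price 1 for each of the ports $2,\dots,\nu$. Every container uses the single leg from port 0 to its destination.

This is a $\rho$-instance with $F_{CP}\ge\nu C$. A limit above $C$ leads the agent to overload the leg to port 1, so $F_{CAP}\le(1+\eta)C$. Let $\eta\to0$. ∎

### 5.3 Proof of Proposition 1

Fix a simple route. Let $s_i$ be the total demand from port $i$ that is eligible for it. We construct safe limits with $0\le a_i\le s_i$ and
$$E[a_i]\ge(1-1/\Lambda-5/K)\,s_i.$$
Lemma 2 with $u_i=s_i$ then gives the result.

Write $f(l)=\sum_if_i(l)$ and $D=\max_lf(l)$. If $D\le C$, take $a_i=s_i$. Otherwise put $\Delta=D-C$, a positive integer. Since $C\ge\rho(C+\Delta)$,
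$$\frac C\Delta\ \ge\ \frac\rho{1-\rho}=K^5e^\Lambda. \tag{2}$$

**Reduction to tentative limits.** It suffices to find random integers $0\le b_i\le s_i$ such that

- (A) $E[s_i-b_i]\le(1/\Lambda+1/K)s_i$ for every agent $i$;
- (B) on each leg, the limits $b$ violate (1) with probability at most $4/K$.

Given these, set $a_i=b_i$ if $b$ satisfies (1) on the leg leaving $i$, and set $a_i=0$ otherwise. Since $a\le b$, Lemma 1 shows that $a$ is safe. Moreover, $E[a_i]\ge E[b_i]-4s_i/K$, as required.

In checking (B), we need only consider legs with $f(l)>C$. Since $f(l)\le C+\Delta$, inequality (1) holds for $b$ on such a leg whenever
$$\sum_i\max\{f_i(l)-b_i,\,0\}\ \ge\ \Delta. \tag{3}$$

**Closing agents.** Close each agent independently with probability $1/K$, and put $b_i=0$ for every closed agent.

*Claim.* Fix a leg $l$. Suppose that $z\ge\Delta$, that $0\le z_i\le\min\{z,f_i(l)\}$ for all $i$, and that $Z=\sum_iz_i\ge K^2z$. Then (3) fails with probability at most $4/K$.

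To see this, let $X$ be the sum of $z_i$ over the closed agents. The left side of (3) is at least $X$. We have $E[X]=Z/K\ge Kz\ge2\Delta$ and $\operatorname{Var}(X)\le zZ/K$. By Chebyshev's inequality,
$$\Pr(X<\Delta)\ \le\ \frac{4\operatorname{Var}(X)}{E[X]^2}\ \le\ \frac{4Kz}{Z}\ \le\ \frac4K.$$

**Case 1: $s_i\le C/K^2$ for all $i$.** Put $b_i=s_i$ for every open agent. Then (A) holds. For (B), apply the Claim with $z=C/K^2$ and $z_i=f_i(l)$. Here $z\ge\Delta$ by (2), and $Z=f(l)>C=K^2z$.

**Case 2: some $s_i>C/K^2$.** Number the ports $0,\dots,n-1$ in sailing order so that $s_0>C/K^2$. Let leg $i$ be the leg leaving port $i$.

*Bundles.* List the $s_i$ containers of agent $i$ from longest path to shortest. Starting with the longest, form $g_i=\lfloor s_i/\Delta\rfloor$ bundles of $\Delta$ consecutive containers. Give them *ranks* $g_i,g_i-1,\dots,1$ in this order. The *arc* of a bundle is the path of its shortest container.

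Because the route is simple, the paths of one agent are nested. Hence the arc of rank $c$ contains leg $l$ exactly when
$$f_i(l)\ \ge\ (g_i-c+1)\Delta. \tag{4}$$
In particular, exactly $\lfloor f_i(l)/\Delta\rfloor$ arcs of agent $i$ contain $l$. Each leg therefore lies in at most $N=\lfloor D/\Delta\rfloor$ arcs.

*Labels.* Split each arc of agent $i$ into a *front part*, consisting of its legs in $\{i,\dots,n-1\}$, and a possibly empty *wrapped part*, consisting of the rest. Leg 0 lies in every nonempty wrapped part and in all $g_0$ arcs of agent 0, which do not wrap. There are thus at most $N-g_0$ nonempty wrapped parts. Give them distinct labels from $\{g_0+1,\dots,N\}$.

Now process the ports $i=0,\dots,n-1$ in order. At least $g_i$ labels in $\{1,\dots,N\}$ are not held by a previously labeled part containing leg $i$. Give the $c$-th smallest of these labels to the front part of rank $c$. The labeling has three properties.

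1. Parts that share a leg have different labels. Indeed, a previously labeled part that meets a front part of agent $i$ must contain leg $i$.
2. A front part of rank $c$ has label at least $c$.
3. Labels at most $g_0$ occur only on front parts.

*The random label.* By (2),
$$g_0+1>\frac{s_0}\Delta>\frac C{K^2\Delta}\ge K^3e^\Lambda.$$
Draw $J\in\{K^3-1,\dots,g_0\}$ with
$$\Pr(J=j)=\frac1{(j+1)S},\qquad S=\sum_{m=K^3}^{g_0+1}\frac1m\ \ge\ \ln\frac{g_0+2}{K^3}\ \ge\ \Lambda.$$
*Mark* every bundle whose front part has label $J$. By property 1, each agent has at most one marked bundle. For an open agent, put $b_i=(g_i-c)\Delta$ if its bundle of rank $c$ is marked, and $b_i=s_i$ if none is marked.

*Verification of (A).* By property 2, the bundle of rank $c$ is marked with probability at most $1/((c+1)\Lambda)$. Marking it lowers the limit by $s_i-(g_i-c)\Delta<(c+1)\Delta$. Hence
$$E[s_i-b_i]\ \le\ \frac{s_i}K+\sum_{c=1}^{g_i}\frac{(c+1)\Delta}{(c+1)\Lambda}\ \le\ \frac{s_i}K+\frac{s_i}\Lambda.$$

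*Verification of (B).* Fix a leg with $f(l)>C$, and let $z_i$ be the remainder of $f_i(l)$ on division by $\Delta$. If $\sum_iz_i\ge K^2\Delta$, the Claim with $z=\Delta$ gives (B).

Otherwise, the number of arcs containing $l$ is
$$\frac{f(l)-\sum_iz_i}\Delta\ >\ \frac D\Delta-1-K^2\ \ge\ N-1-K^2.$$
This number is an integer, so it is at least $N-K^2$. By property 1, at most $K^2$ of the $N$ labels are missing from leg $l$. Each value of $J$ has probability at most $K^{-3}$, since $S\ge1$. So $J$ occurs on $l$ with probability at least $1-1/K$.

When it does, property 3 shows that $l$ lies in the arc of a marked bundle, say the bundle of rank $c$ of agent $i$. Then $b_i\le(g_i-c)\Delta$, and (4) gives $f_i(l)-b_i\ge\Delta$. Thus (3) holds, which proves (B). ∎

### 5.4 Proof of Theorem 2

**Part (a).** We define paths with cargo, called blocks, recursively. Block $B_t$ consists of one new leg followed by copies of $B_1,\dots,B_{t-1}$, laid end to end. All prices in these copies are divided by $t$. The agent at the first port has $t$ containers, each of price $1/t$. Its container $c$ travels over the new leg and the copies $B_1,\dots,B_{c-1}$.

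Thus $B_1$ is one leg with one container of price 1, and $B_t$ has $2^{t-1}$ legs. No cargo starts at the last port of a block, so the copies can be joined without merging two agents' demands.

Call a set of containers an *admissible cover* of a block if it contains a container on every leg, and if, whenever it contains a container, it also contains all shorter containers of the same agent. We prove three facts by induction on $t$.

*(i) Every leg of $B_t$ has demand $t$.* This is clear for the new leg. A leg in the copy of $B_j$ has $j$ containers from that copy and $t-j$ from the first agent.

*(ii) The cargo of $B_t$ is worth $H_t$.* Its value is $1+\frac1t\sum_{j<t}H_j$, and $\sum_{j<t}H_j=tH_t-t$.

*(iii) Every admissible cover of $B_t$ is worth at least 1.* The cover contains exactly the containers $1,\dots,c$ of the first agent, for some $c$. We have $c\ge1$ because the new leg must be covered. These containers are worth $c/t$ and do not reach the copies $B_c,\dots,B_{t-1}$. Each of those $t-c$ copies therefore needs an admissible cover of its own, worth at least $1/t$. The total is at least $c/t+(t-c)/t=1$.

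Now close $B_M$ into a simple route by adding one unused leg, and let $C=M-1$. We have $M\ge2$ and $(M-1)/M\ge\rho$, so this is a $\rho$-instance by (i). Multiply the price of each container by $1+\eta h$, where $h$ is its number of legs and $\eta>0$. Every agent now strictly prefers longer containers.

In any feasible decentralized outcome, the rejected containers form an admissible cover. By (ii) and (iii),
$$F_{CAP}\le(1+\eta2^{M-1})(H_M-1).$$
The central planner can reject only the longest container of the first agent, which uses every leg of $B_M$. Hence $F_{CP}\ge H_M-1/M=H_{M-1}$. Letting $\eta\to0$ proves (a).

**Part (b).** Since $H_M=\lambda+O(1)$ and $1/M\le e^{-\lambda}$, part (a) gives
$$\pi(\rho)\ \ge\ 1+\frac{1-1/M}{H_M-1}=1+\frac1\lambda+O(\lambda^{-2}).$$
For the upper bound, take $K=\lceil\lambda^2\rceil$ in Proposition 1. As $\rho\to1$,
$$\Lambda=\lambda+\ln\rho-5\ln K=\lambda-O(\ln\lambda).$$
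Therefore
$$\pi(\rho)\ \le\ \Bigl(1-\frac1\Lambda-\frac5K\Bigr)^{-1}=1+\frac1\lambda+O\Bigl(\frac{\ln\lambda}{\lambda^2}\Bigr).\qquad∎$$

### 5.5 Proofs of Theorem 3 and Corollary 1

We first give examples in which each agent has at most two destinations. Call a booking *long-first* if an agent with two destinations accepts cargo for the nearer one only when it accepts all cargo for the farther one.

**Lemma 3.** *For every $0<\rho<1$ there are a capacity $C\ge\rho(C+1)$ and demands on a path with the following properties. Each leg has demand at most $C/\rho$, and each agent has at most two destinations. Some feasible booking has at least $1+1/(9\lambda)$ times as many containers as any feasible long-first booking.*

**Proof.** Suppose first that $\rho\le1/2$. Let $C=1$ and $m=\lfloor1/\rho\rfloor\ge2$, and take ports $1,\dots,m+1$. Each agent $i\le m$ has one container for port $m+1$. Each agent $i<m$ also has one for port $i+1$. Every leg has demand at most $m$.

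The $m$ one-leg containers form a feasible booking. In a long-first booking, every agent that books anything uses the last leg, so feasibility allows only one container. Finally,
$$m-1\ge\frac{m+1}3>\frac1{3\rho}\ge\frac1{3\lambda}.$$

Now suppose that $\rho>1/2$. Let $q=\lceil\lambda/\ln2\rceil$ and $C=2^q-1$, so that $C\ge\rho2^q=\rho(C+1)$. Let $A_0$ be one leg with one container. For $t\ge1$, let $A_t$ be a new leg followed by two copies of $A_{t-1}$. Its first agent has $2^{t-1}$ containers that use only the new leg and $2^{t-1}$ that cross all of $A_t$. By induction, every leg of $A_t$ has demand $2^t$, and there are $(t+1)2^t$ containers in all.

A long-first booking that rejects a container on every leg of $A_t$ rejects more than $2^{t-1}$ containers. This is clear for $t=0$. For $t\ge1$, if the first agent rejects a long container, it also rejects all $2^{t-1}$ short ones. If it does not, the induction hypothesis applies to both copies of $A_{t-1}$.

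Use $A_q$, and put $v=(q+1)2^q$. Rejecting one long container of the first agent leaves a feasible booking of $v-1$ containers. A feasible long-first booking has at most $v-1-2^{q-1}$. The ratio is at least
$$1+\frac{2^{q-1}}v=1+\frac1{2(q+1)}.$$
Since $\lambda>\ln2$, we have $2(q+1)<6\lambda/\ln2<9\lambda$. ∎

We use Ramsey's theorem [9] in the following form. For all positive integers $w$ and $c$, there is an $n$ such that every coloring of the three-element subsets of $\{1,\dots,n\}$ with $c$ colors has a $w$-element subset whose three-element subsets all have the same color.

**Proof. (Theorem 3)** Take the example and capacity $C$ of Lemma 3, and put $\beta=1+1/(10\lambda)$. Choose $\eta>0$ with $(1+\eta)\beta\le1+1/(9\lambda)$. Let $P_t=(1+\eta)^t$, and choose $T\ge1$ with $P_{T-1}\ge\beta C$.

Let $w$ be at least $T+2$ and at least the number of ports in the example. Take $n$ from Ramsey's theorem for this $w$ and $2^T$ colors, and use the simple route $1,\dots,n$.

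Given a schedule $\varphi$, color each triple $i<j<j'$ by the set
$$\{\,t\in\{0,\dots,T-1\}:\ \varphi(i,j',P_{t+1})>\varphi(i,j,P_t)\,\}.$$
Let $Q$ be a set of $w$ ports whose triples all have the same color.

*Suppose the color contains some $t$.* Place the ports of the example in $Q$, preserving their order, and give all other pairs zero demand. This only subdivides legs and adds unused ones, so the feasible bookings do not change. For agents with two destinations, price the farther at $P_{t+1}$ and the nearer at $P_t$. Price all remaining cargo at $P_t$.

Every optimal response of the agents is now long-first. Prices differ by a factor of at most $1+\eta$, so Lemma 3 gives $F_{CP}/F_{CAP}\ge\beta$.

*Suppose the color is empty.* Choose $i<j_0<\dots<j_T$ in $Q$. Then
$$\varphi(i,j_0,P_0)\ge\varphi(i,j_1,P_1)\ge\dots\ge\varphi(i,j_T,P_T)>\varphi(i,j_T,P_{T-1}).$$
Give agent $i$ exactly $C$ containers for $j_0$ at price $P_0=1$, and one container for $j_T$ at price $P_{T-1}$. With no other demand, this is a $\rho$-instance.

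All this cargo uses the leg leaving $i$, so a feasible outcome has at most $C$ containers. The agent books the cheap ones first. Thus $F_{CAP}\le C$, while $F_{CP}\ge P_{T-1}\ge\beta C$. ∎

**Proof. (Corollary 1)** The lower bound is Theorem 3 with $\varphi(i,j,p)=p$. By Theorem 2(b), there is a $\rho_0<1$ such that $\pi(\rho)\le1+2/\lambda$ for $\rho\ge\rho_0$. On $(0,\rho_0]$ the quantity $\lambda/\rho$ is bounded, so Theorem 1 gives $\pi(\rho)\le4/\rho=O(1/\lambda)$. ∎

### 5.6 Proofs of the Remarks

**Proof. (Remark 1)** Take a simple route with $n\ge3$ ports and $C=\lceil\rho/(1-\rho)\rceil$. One agent has $C$ one-leg containers at price 1 and one container traveling $n-1$ legs at price $n-2$. This is a $\rho$-instance. The long container has the lower revenue per leg, so the agent books it only after the ship is full. Hence $F_{CAP}=C$, while $F_{CP}\ge n-2$. Let $n\to\infty$. ∎

**Proof. (Remark 2)** Take ports $1,\dots,m+2$ and an integer $C\ge\max\{2m,\ m\rho/(1-\rho)\}$. Agent $m+1$ has $C$ containers for port $m+2$ at price 3. Each agent $i\le m$ has one container for port $m+2$ at price 2 and $C-m$ containers for port $i+1$ at price 1. The largest leg demand is $C+m\le C/\rho$.

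Both heuristics begin by raising the limit of agent $m+1$ to $C$. After that, any other agent with a positive limit would book its container of price 2 and overload the leg leaving port $m+1$. Both heuristics therefore earn $3C$.

Headquarters could instead give agent $m+1$ a zero limit and let the others book everything. This is feasible and earns at least $m(C-m)\ge mC/2$. The heuristics thus earn at most a fraction $6/m$ of $F_{CAP}$. ∎
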